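\documentclass[a4paper,11pt]{article}

\usepackage[left=2.5cm,right=2.5cm,top=3cm,bottom=3cm]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[T1]{fontenc}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\tr}{tr}
\newcommand{\I}{\mathbb{I}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\bPsi}{\boldsymbol{\Psi}}

\begin{document}

\begin{center}
\Large\textbf{A Short Derivation of Optimal Group Sizes in Multiple Group Random Coefficient Models}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quote}
\textbf{Abstract:} We consider trials that compare several treatments with a control when intercepts and treatment effects vary randomly between individuals. Prus (2018) determined the best linear unbiased predictor of the individual treatment effects, its mean squared error matrix, and the \textit{A}-, \textit{D}- and \textit{E}-optimal group sizes. We give a short self-contained proof of these results by splitting the prediction error into uncorrelated parts. No matrix is inverted, and the eigenvalue problem reduces to a $2\times2$ matrix. The same proof extends the \textit{D}- and \textit{E}-optimal designs for prediction from one treatment to any number of treatments.
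\end{quote}

\section{Introduction}

In a random coefficient regression (RCR) model every individual has its own parameters, which scatter around a population mean. When the individuals are divided among several treatments and a control, as in a cluster randomized trial, one may wish to \textit{estimate} the mean treatment effects or to \textit{predict} the individual ones. The two aims call for different group sizes.

Designs for prediction were studied by \citet{gla} for a known population mean, and by \citet{ps} for an unknown mean and a design common to all individuals. In the latter setting the mean squared error (MSE) matrix separates into a part for the average and a part for the deviations from it, and its eigenvalues can be read off (see \citealp[Sections~2 and 3.1]{pb}). \citet{tm} discuss the planning of two-arm trials for predicting unit-specific effects from covariates.

The multiple group problem was solved by \citet{pa}. The main result of that paper is the MSE matrix of the best linear unbiased predictor (BLUP), Theorem~4 there, together with the optimal group sizes derived from it. For $N$ individuals in $J$ groups, its proof inverts, block by block, the matrix of order $(N+1)J$ in the mixed model equations \citep{hen}. The eigenvalues are then found for $J=2$ by computing the characteristic polynomial through a Schur complement. \citet{pc} treats a related model with two treatments by the same tools. We know of no other derivation of these results.

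Here we work with the prediction error itself. It is a difference of two baseline means, common to all individuals, plus an individual term that is uncorrelated with this difference; see \eqref{split}. This identity gives the MSE matrix in a form that displays its invariant subspaces, and so replaces both matrix computations. The tools are classical. The predictors are verified by checking that their errors are uncorrelated with all linear statistics of mean zero (see \citealp{rao} for estimation, and \citealp{chr} or \citealp{hp} for prediction). The separation of means from deviations is the one used in the single group setting mentioned above. Our contribution is the particular splitting and its use in the design problem.

We prove all fifteen theorems and both lemmas of \citet{pa} under the original assumptions, without relying on any cited result. Comparisons and theorem numbers refer to the arXiv version of that paper. Section~2 fixes the model. Section~3 states the estimators, the predictors and their error matrices. Section~4 derives the optimal designs, and Section~5 discusses the method. The proofs for Section~3 and the eigenvalue computation are in the Appendix.

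\section{Model Specification}

Let $J\ge2$ and $p=J-1$. The individuals $1,\dots,N$ are divided into treatment groups $G_1,\dots,G_p$ of size $n\ge1$ and a control group $G_J$ of size $m=N-pn\ge1$. Each individual is observed $K\ge1$ times:
\begin{equation}\label{model}
Y_{ik}=\mu_i+\alpha_{ji}+\varepsilon_{ik},\qquad i\in G_j,\quad k=1,\dots,K,
\end{equation}
with the convention $\alpha_{Ji}=0$. For $j\le p$ the effect $\alpha_{ji}$ is defined for every individual $i$, whether or not $i$ receives treatment $j$. The variables $\mu_i$, $\alpha_{ji}$ $(j\le p)$ and $\varepsilon_{ik}$ are pairwise uncorrelated. Their means are $\mu$, $\alpha_j$ and $0$, and their variances are $\sigma^2u$, $\sigma^2v$ and $\sigma^2>0$. The means $\mu,\alpha_1,\dots,\alpha_p$ are unknown, and $u,v>0$ are given.

Throughout we write
\begin{equation*}
a=u+\frac1K,\qquad c=a+v,\qquad\text{so that}\qquad Ka=Ku+1,\quad Kc=K(u+v)+1.
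\end{equation*}
The mean observation of an individual $i\in G_j$ is
\begin{equation*}
Y_i=\frac1K\sum_{k=1}^K Y_{ik}=\eta_i+\alpha_{ji},\qquad\text{where}\quad \eta_i=\mu_i+\frac1K\sum_{k=1}^K\varepsilon_{ik}.
\end{equation*}
The \textit{baseline} $\eta_i$ has variance $\sigma^2a$. Thus $Y_i$ has variance $\sigma^2c_j$, where $c_j=c$ for $j\le p$ and $c_J=a$. A bar with index $j$ denotes the average over $i\in G_j$; for instance, $\bar Y_j$, $\bar\eta_j$ and $\bar\alpha_j$ are the averages of $Y_i$, $\eta_i$ and $\alpha_{ji}$. Finally, $\I_s$ is the $s\times s$ identity matrix, $\U_s$ is the $s\times s$ matrix of ones, and $\otimes$ is the Kronecker product.

\section{Estimation and Prediction}

The four theorems of this section are Theorems~1--4 of \citet{pa}. We begin with the best linear unbiased estimators (BLUEs) and the BLUPs.

\begin{thm}\label{t1}
The BLUEs of the population parameters are $\hat\mu=\bar Y_J$ and $\hat\alpha_j=\bar Y_j-\bar Y_J$, $j\le p$.
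\end{thm}

\begin{thm}\label{t2}
The BLUPs of the individual intercepts are
\begin{equation*}
\hat\mu_i=\hat\mu+\frac{u}{c_j}\,(Y_i-\bar Y_j),\qquad i\in G_j,\quad j\le J,
\end{equation*}
and those of the individual treatment effects are, for $j\le p$,
\begin{equation*}
\hat\alpha_{ji}=\begin{cases}\hat\alpha_j+\dfrac vc\,(Y_i-\bar Y_j),& i\in G_j,\\[6pt] \hat\alpha_j,& i\notin G_j.\end{cases}
\end{equation*}
\end{thm}

Let $\bPsi_0=(\alpha_1,\dots,\alpha_p)^\top$, and let $\bPsi$ be the vector of all $pN$ individual treatment effects. We list its components treatment by treatment, and within treatment $j$ we list the members of $G_j$ first. The order has no influence on the design criteria.

\begin{thm}\label{t3}
The BLUE of $\bPsi_0$ has covariance matrix
\begin{equation}\label{cov}
\Cov(\hat{\bPsi}_0)=\sigma^2\Big(\frac cn\,\I_p+\frac am\,\U_p\Big).
\end{equation}
\end{thm}

\begin{thm}\label{t4}
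The BLUP of $\bPsi$ has MSE matrix
\begin{equation}\label{mse}
\Cov(\hat{\bPsi}-\bPsi)=\sigma^2\big(\mathbf A\otimes\U_N+\I_p\otimes\mathbf H\big),
\end{equation}
where
\begin{equation*}
\mathbf A=\frac an\,\I_p+\frac am\,\U_p,\qquad
\mathbf H=\begin{pmatrix}\frac{av}{c}\big(\I_n-\frac1n\U_n\big)&\mathbf 0\\[3pt] \mathbf 0& v\big(\I_{N-n}+\frac1n\U_{N-n}\big)\end{pmatrix}.
\end{equation*}
\end{thm}

Theorems~\ref{t1}--\ref{t4} are proved in Appendix~\ref{A1}.

\citet{pa} lists the effects individual by individual and writes the MSE matrix as a sum $\mathbf B_1+\mathbf B_2+\mathbf B_2^\top+\mathbf B_3$. To compare the two forms, let $t$, $t'$ and $\delta$ be the indicators of $i\in G_j$, $i'\in G_j$ and $i=i'$. Apart from the factor $\sigma^2$, the entry of that sum belonging to $\alpha_{ji}$ and $\alpha_{j'i'}$ is $a/m$ for $j\ne j'$, and for $j=j'$ it is
\begin{equation*}
\frac am+\frac cn-\frac vn(t+t')+v\delta-\frac{v^2}{c}\,tt'\Big(\delta-\frac1n\Big).
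\end{equation*}
Subtracting $a/m+a/n$ leaves $\frac{av}c(\delta-\frac1n)$, $0$ or $v(\delta+\frac1n)$ according as $t+t'$ is $2$, $1$ or $0$. These are the entries of $\mathbf H$, so the two forms agree.

\section{Optimal Design}

For fixed $N$ a design is determined by the weight $w=n/N$ of each treatment group; the control group has weight $1-pw$. The \textit{A}-, \textit{D}- and \textit{E}-criteria are the trace, the logarithm of the determinant and the largest eigenvalue. They are applied to \eqref{cov} for estimation and to \eqref{mse} for prediction. As in \citet{pa}, we pass to approximate designs by substituting $n=Nw$ in each criterion and minimizing over all real $w\in(0,1/p)$.

It is convenient to use the ratio $r=(1-pw)/w$ of control to treatment group size. It ranges over $(0,\infty)$, and $w=1/(p+r)$. For $b>0$ put
\begin{equation}\label{f}
f_b(w)=\frac cw+\frac{b}{1-pw}=(p+r)\Big(c+\frac br\Big)=pc+b+cr+\frac{pb}{r}.
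\end{equation}
The last two terms have a constant product, so $f_b$ is smallest exactly at $r=\sqrt{pb/c}$. This is the familiar square root rule of allocation.

\subsection{\textit{A}-criterion}

The next two statements cover Theorems~5--7 of \citet{pa}.

\begin{thm}\label{t5}
For estimation, $\mathrm A_{\Psi_0}(w)=\sigma^2p\,f_a(w)/N$, and the unique optimal weight is
\begin{equation*}
w^*_{A,\Psi_0}=\frac1{p+\sqrt{pa/c}}.
\end{equation*}
\end{thm}

\begin{proof}
Take the trace in \eqref{cov} and apply \eqref{f} with $b=a$.
\end{proof}

\begin{thm}\label{t6}
For prediction,
\begin{equation*}
\mathrm A_{\Psi}(w)=\sigma^2p\Big(f_a(w)+v(N-2)-\frac{v^2}{c}(Nw-1)\Big),
\end{equation*}
and this function has a unique minimizer in $(0,1/p)$.
\end{thm}

\begin{proof}
The trace of \eqref{mse} is $\sigma^2(N\tr\mathbf A+p\tr\mathbf H)$, where
\begin{equation*}
N\tr\mathbf A=p\Big(\frac aw+\frac a{1-pw}\Big),\qquad \tr\mathbf H=\frac{av}c(n-1)+v(N-n-1)+\frac vw.
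\end{equation*}
The formula follows from $av/c=v-v^2/c$. The function is strictly convex and tends to infinity at both ends of the interval.
\end{proof}

\subsection{\textit{D}- and \textit{E}-criterion}

We first treat estimation (Lemma~1 and Theorems~8--11 of \citealp{pa}).

\begin{lem}\label{l1}
The matrix \eqref{cov} has the simple eigenvalue $\sigma^2f_{pa}(w)/N$ and the smaller eigenvalue $\sigma^2c/(Nw)$ with multiplicity $p-1$.
\end{lem}

\begin{proof}
The matrix $\U_p$ multiplies constant vectors by $p$ and annihilates vectors with sum zero.
\end{proof}

\begin{thm}\label{t7}
For estimation,
\begin{equation*}
\mathrm D_{\Psi_0}(w)=p\ln\frac{\sigma^2}N+\ln f_{pa}(w)+(p-1)\ln\frac cw,\qquad
\mathrm E_{\Psi_0}(w)=\frac{\sigma^2}{N}f_{pa}(w).
\end{equation*}
With $z=\sqrt{J^2+4pv/a}$, the unique optimal weights are
\begin{equation*}
w^*_{D,\Psi_0}=\frac{J-2+z}{p\,(J+z)},\qquad w^*_{E,\Psi_0}=\frac1{p\,\big(1+\sqrt{a/c}\,\big)}.
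\end{equation*}
\end{thm}

\begin{proof}
Lemma~\ref{l1} gives both criteria, and \eqref{f} with $b=pa$ gives the \textit{E}-optimal weight. Up to a constant, the \textit{D}-criterion is $p\ln(p+r)+\ln(c+pa/r)$. Its derivative in $r$ has the sign of $cr^2+(p-1)ar-pa$. On $(0,\infty)$ this changes sign once, from negative to positive. Since $z^2=(p-1)^2+4pc/a$, it does so at $r=2p/(p-1+z)$.
\end{proof}

We turn to prediction. Put
\begin{equation}\label{q}
q_h(\lambda)=\lambda\Big(\lambda-\frac vw\Big)-h(\lambda-v),\qquad h_0=\frac aw,\qquad h_1=\frac a{w(1-pw)}.
\end{equation}
For $h>0$ we have $q_h(v/w)<0$, so $q_h$ has one root on each side of $v/w$.

\begin{lem}\label{l2}
After division by $\sigma^2$, the eigenvalues of the MSE matrix \eqref{mse} are
\begin{itemize}
\item $av/c$, taken $p(n-1)$ times, and $v$, taken $p(N-n-1)$ times;
\item the two roots of $q_{h_0}$, each taken $p-1$ times, and the two roots of $q_{h_1}$.
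\end{itemize}
The largest of them is the larger root of $q_{h_1}$.
\end{lem}

The proof is given in Appendix~\ref{A2}.

\begin{thm}\label{t8}
Let $\tau=N\ln(c/a)$. For prediction,
\begin{equation*}
\mathrm D_\Psi(w)=p\ln\big(\sigma^{2N}v^{N-1}c\big)-p\tau w-p\ln w-\ln(1-pw),
\end{equation*}
and the unique optimal weight is
\begin{equation*}
w^*_{D,\Psi}=\frac{\tau-J+\sqrt{(\tau-J)^2+4p\tau}}{2p\tau}.
\end{equation*}
\end{thm}

\begin{proof}
The roots of $q_h$ have product $hv$. By Lemma~\ref{l2}, the determinant is $\sigma^{2pN}$ times
\begin{equation*}
\Big(\frac{av}c\Big)^{p(n-1)}v^{p(N-n-1)}\,\frac{(av)^p}{w^p(1-pw)}=\frac{(v^{N-1}c)^p\,(a/c)^{pn}}{w^p(1-pw)}.
\end{equation*}
This gives the criterion, which is strictly convex and tends to infinity at both ends of $(0,1/p)$. Its derivative vanishes when $p\tau w^2-(\tau-J)w-1=0$. As $\tau>0$, the stated weight is the only positive root.
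\end{proof}

\begin{thm}\label{t9}
For prediction,
\begin{equation}\label{ecrit}
\mathrm E_\Psi(w)=\frac{\sigma^2}2\left(h_1+\frac vw+\sqrt{\Big(h_1+\frac vw\Big)^2-4h_1v}\,\right).
\end{equation}
Its minimum is $\sigma^2\lambda^*$, where $\lambda^*=p(2a+v)+2\sqrt{pa(pc-v)}$, and the unique optimal weight is
\begin{equation*}
w^*_{E,\Psi}=\frac12\Big(\frac v{\lambda^*}+\frac1p\Big).
\end{equation*}
\end{thm}

\begin{proof}
Formula \eqref{ecrit} is $\sigma^2$ times the larger root of $q_{h_1}$. Completing the square in $w$ gives
\begin{align*}
w(1-pw)\,q_{h_1}(\lambda)&=\lambda(\lambda w-v)(1-pw)-a(\lambda-v)\\
&=\left[\frac{(\lambda-pv)^2}{4p}-a(\lambda-v)\right]-p\lambda^2\Big(w-\frac v{2\lambda}-\frac1{2p}\Big)^2 .
\end{align*}
The number $\lambda^*$ is the larger zero of the square bracket. Write $w^*=w^*_{E,\Psi}$. For $w\neq w^*$ we get $q_{h_1}(\lambda^*)<0$, so the larger root exceeds $\lambda^*$. Since $\lambda^*>pv$, we have $v/\lambda^*<w^*<1/p$. Thus $w^*$ is admissible, and for $w=w^*$ the number $\lambda^*$ is a root of $q_{h_1}$ above $v/w^*$, hence the larger root.
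\end{proof}

For $J=2$ the last three statements are Lemma~2 and Theorems~12--15 of \citet{pa}. Indeed, for $p=1$ the radicand in \eqref{ecrit} is $s_w/(Kw(1-w))^2$ with
\begin{equation*}
s_w=K^2\big(a^2+2av(1-w)(1-2w)+v^2(1-w)^2\big),
\end{equation*}
and $\lambda^*=4a+v$. The optimal weights become
\begin{equation*}
w^*_{D,\Psi}=\frac12-\frac1\tau+\sqrt{\frac14+\frac1{\tau^2}},\qquad
w^*_{E,\Psi}=\frac{2a+v}{4a+v}=\frac{K(2u+v)+2}{K(4u+v)+4}.
\end{equation*}

\textbf{Example.} Take two treatments ($J=3$) and $N=100$, $K=10$, $u=0.9$, $v=2.5$, so that $a=1$ and $c=3.5$. Then $\lambda^*=15$ and $w^*_{E,\Psi}=1/3$; at this weight $q_{h_1}(\lambda)=(\lambda-15)(\lambda-1.5)$. The \textit{E}-criterion for prediction therefore asks for three equal groups. In contrast, $w^*_{D,\Psi}\approx0.496$ places almost all individuals in the treatment groups.

\section{Discussion and Conclusions}

The mixed model equations divide the prediction error into an error for the population mean and an error for the individual deviation. These two are correlated, which produces the cross terms $\mathbf B_2$ and $\mathbf B_2^\top$ in the earlier formula. We separate the baseline difference $\bar\eta_j-\bar\eta_J$ instead. Then no cross terms occur, and the treatments are coupled only through the $p\times p$ matrix $\mathbf A$. For this reason several treatments are no harder than one, and the restriction to $J=2$ for the \textit{D}- and \textit{E}-criteria disappears.

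Only first and second moments have been used. As in \citet{pa}, the treatment groups have a common size, and the designs are approximate and depend on the given values of $u$ and $v$. If intercepts and treatment effects were correlated, the splitting would have to be modified.

\appendix
\section{Appendix}

All variances and covariances are proportional to $\sigma^2$, so we take $\sigma^2=1$.

\subsection{Proofs of Theorems~\ref{t1}--\ref{t4}}\label{A1}

\begin{proof}[Proof of Theorems~\ref{t1} and \ref{t2}]
The proposed estimators and predictors are linear and unbiased. Any linear unbiased competitor differs from one of them by a statistic $L=\sum_{i,k}\ell_{ik}Y_{ik}$ whose mean is zero for all parameter values. Put $\ell_i=\sum_k\ell_{ik}$. The expected responses in the $J$ groups vary freely, so $\sum_{i\in G_j}\ell_i=0$ for every $j$. For $i\in G_j$ we have $\cov(Y_i,Y_{ik})=c_j$ for each $k$, and therefore
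\begin{equation*}
\cov(Y_i,L)=c_j\ell_i,\qquad \cov(\bar Y_j,L)=0 .
\end{equation*}
Moreover, $\cov(\mu_i,L)=u\ell_i$, and for $j\le p$ the covariance $\cov(\alpha_{ji},L)$ is $v\ell_i$ if $i\in G_j$ and $0$ otherwise. Hence each of the errors $\hat\mu-\mu$, $\hat\alpha_j-\alpha_j$, $\hat\mu_i-\mu_i$ and $\hat\alpha_{ji}-\alpha_{ji}$ is uncorrelated with every such $L$. Adding $L$ thus raises the mean squared error by $\var(L)\ge\sum_{i,k}\ell_{ik}^2$, which proves optimality and uniqueness. Likewise, adding a vector of such statistics raises the MSE matrix by the covariance matrix of that vector.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t3}]
The group means $\bar Y_j$ are uncorrelated, with variance $c/n$ for $j\le p$ and $a/m$ for $j=J$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t4}]
For $j\le p$ and $i\in G_j$ put
\begin{equation*}
R_i=\frac vc\,Y_i-\alpha_{ji}=\frac{v\eta_i-a\alpha_{ji}}c .
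\end{equation*}
These variables are uncorrelated and have variance $(v^2a+a^2v)/c^2=av/c$. Substituting $\hat\alpha_j=\bar\eta_j-\bar\eta_J+\bar\alpha_j$ in Theorem~\ref{t2} gives
\begin{equation}\label{split}
\hat\alpha_{ji}-\alpha_{ji}=(\bar\eta_j-\bar\eta_J)+d_{ji},\qquad
d_{ji}=\begin{cases}R_i-\bar R_j,& i\in G_j,\\ \bar\alpha_j-\alpha_{ji},& i\notin G_j.\end{cases}
\end{equation}
A deviation $R_i-\bar R_j$ is uncorrelated with each of the means $\bar\eta_1,\dots,\bar\eta_J$ and $\bar\alpha_j$, because the covariance of $R_i$ with such a mean is the same for all $i\in G_j$. Baselines are uncorrelated with treatment effects. So all the $d_{ji}$ are uncorrelated with all the baseline differences.

The baseline differences have covariance matrix $\mathbf A$ and do not depend on $i$. They contribute $\mathbf A\otimes\U_N$.

For fixed $j$, the two cases of $d_{ji}$ have covariance matrices $\frac{av}c(\I_n-\frac1n\U_n)$ and $v(\I_{N-n}+\frac1n\U_{N-n})$. The first case is uncorrelated with the second, since it is uncorrelated with $\bar\alpha_j$ and involves only members of $G_j$. Thus $(d_{ji})_i$ has covariance matrix $\mathbf H$. This vector involves only the effects of treatment $j$ and the baselines in $G_j$, so the vectors for different $j$ are uncorrelated. They contribute $\I_p\otimes\mathbf H$.
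\end{proof}

\subsection{Proof of Lemma~\ref{l2}}\label{A2}

As in Lemma~\ref{l1}, the matrix $N\mathbf A$ has the eigenvalue $a/w=h_0$ with multiplicity $p-1$ and the simple eigenvalue $a/w+pa/(1-pw)=h_1$. Diagonalizing $\mathbf A$ splits \eqref{mse} into $p$ blocks $\frac hN\U_N+\mathbf H$, one for each of these eigenvalues $h$.

Consider one block. Vectors with sum zero supported on the first $n$ coordinates have eigenvalue $av/c$, and those supported on the last $N-n$ coordinates have eigenvalue $v$. These spaces have dimensions $n-1$ and $N-n-1$. Their orthogonal complement consists of the vectors equal to some $x$ on the first $n$ coordinates and to some $y$ on the others. The block acts on $(x,y)^\top$ by
\begin{equation*}
\begin{pmatrix}hw&h(1-w)\\ hw&h(1-w)+v/w\end{pmatrix}.
\end{equation*}
This matrix has trace $h+v/w$ and determinant $hv$, so its characteristic polynomial is $q_h$.

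Finally, the larger root $\lambda_0$ of $q_{h_0}$ satisfies $\lambda_0>v/w>v>av/c$. By \eqref{q}, we have $q_{h_1}(\lambda_0)=-(h_1-h_0)(\lambda_0-v)<0$. The larger root of $q_{h_1}$ therefore exceeds $\lambda_0$ and is the largest eigenvalue. \qed

\end{document}
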